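# A criterion for estimating the largest linear homoscedastic region down to the exact energy threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian sample of size $N$ follows a linear model with variance $\sigma^2$ up to an unknown index $n$, and is perturbed in an unspecified way afterwards. Bardet estimated $n$ with an error of order at most $N^{1-\gamma}$, $\gamma<1$, when the energy of the first $k$ perturbations grows linearly in $k$. We show that the right requirement is a growth $c\,\sigma^2\sqrt k$, with a transition at $c=4$. For $c>4$, a new criterion with no tuning parameter has an error that is bounded in probability. For $c<4$, no estimator of $n/N$ is uniformly consistent. For $c=4$, the minimax probability of an error larger than $N^{1-\gamma}$ converges to $\frac2\pi\arcsin\sqrt\gamma$, and the same criterion attains this limit. We also find the exact polynomial exponent of the minimax error tail for every $c>4$.

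*Keywords:* Change detection; Gaussian linear model; Minimax risk; Phase transition; Arcsine law

## 1 Introduction

A linear model is often valid on only one part of a data set. A fractal dimension, for instance, is read from the straight part of a log-log plot, and little is known about the rest of the curve. This example led Bardet [3] to the following problem. The variables $Y_1,\dots,Y_n$ follow a Gaussian homoscedastic linear model, unknown perturbations $\delta_{n+1},\dots,\delta_N$ are added to the later observations, and $n$ has to be estimated. How large must the perturbations be for this to be possible, and how accurate can the estimator be?

When the model after the break is parametric, an error of order $O_{\mathbb P}(1)$ is classical for a break of fixed size. See Bai and Perron [2] for regression, and Verzelen *et al.* [13] for optimal bounds with piecewise constant means. Kley *et al.* [9] obtain a bounded error for irregular signals and dependent noise, when the mean stays above its initial level by a fixed margin.

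The closest result to ours is Theorem 3.1 of [3], where the perturbations have no prescribed sign or shape. Its main hypothesis is that $\sum_{i=n+1}^{n+k}\delta_i^2$ is eventually larger than a multiple of $k$. Its conclusion is that the minimizer of a weighted residual variance is within $N^{1-\gamma}$ of $n$ with probability tending to one, for $\gamma<1-2(\beta-\alpha)$, where $\alpha<\beta$ are the parameters of the weight. In all these works, the energy after the break grows at least linearly.

We improve both the hypothesis and the conclusion of that theorem. Linear growth is replaced by a growth $c\,\sigma^2\sqrt k$ with $c>4$, and the error $N^{1-\gamma}$ is replaced by $O_{\mathbb P}(1)$. We prove that the constant $4$ cannot be lowered, and we compute the limiting minimax risk at $c=4$ and the minimax tail exponent for $c>4$. When the energy is measured after removing the least squares fit, which is the form used in the proof in [3], the results hold for every design whose first $p$ rows are linearly independent, with any number $p$ of regressors.

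Related transitions are known in other models. Arias-Castro *et al.* [1] found the critical mean for detecting a path in a binary tree. Kosloff and Soo [10] showed that the Bernoulli shift with marginals $\frac12+c/\sqrt k$ changes from conservative to dissipative at some value of $c$. Our proofs also borrow several ideas. The criterion uses the recursive residuals of Brown *et al.* [6] and Birgé's way of building an estimator from pairwise tests [5]. The lower bounds use random signs, as in minimax testing [8], a truncated second moment of the kind used for multiplicative chaos [4], and the change of measure behind the sphere-packing bound of coding theory [7].

Section 2 sets out the model. Section 3 defines the criterion and states the results, Section 4 gives examples, and Section 5 contains the proofs.

## 2 Assumptions

Let $z_1,\dots,z_N\in\mathbb R^p$ be known vectors, and let $Z(t)$ be the matrix with rows $z_1',\dots,z_t'$. Put $M:=N-p\ge3$. The design and $p$ may depend on $N$, and limits are taken as $M\to\infty$ unless stated otherwise.

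**Assumption A:** *the matrix $Z(p)$ is invertible, and*
$$Y_i=z_i'\theta+\delta_i+\varepsilon_i\quad(1\le i\le N),\qquad \delta_1=\dots=\delta_n=0,\tag{2.1}$$
*where the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables, and $n$, $\theta$, $\sigma>0$ and $(\delta_i)$ are unknown.*

The $\delta_i$ are deterministic for now; random perturbations are treated in Corollary 1. Write $Y(t)=(Y_1,\dots,Y_t)'$ and $D(t)=(\delta_1,\dots,\delta_t)'$. For $t\ge p$, let $H(t)$ be the orthogonal projection on the column space of $Z(t)$. The raw and the residual energy after the break are
$$\Delta_k:=\sum_{i=n+1}^{n+k}\delta_i^2,\qquad \Gamma_k:=\big\|D(n+k)-H(n+k)D(n+k)\big\|^2 .$$
Thus $\Gamma_k$ is the squared distance from the mean of $Y(n+k)$ to the linear model. Fix $K\ge3$ and $c>0$.

**Assumption B:** $M/K\le n-p\le M-M/K$.

**Assumption C($c$):** *$\Gamma_k\ge c\,\sigma^2\sqrt k$ for every integer $k$ with $K\le k\le M/K$.*

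No upper bound is imposed on the perturbations. Let $\Theta_N(c)$ be the set of parameters $(n,\theta,\sigma,\delta)$ satisfying A, B and C($c$). For an integer-valued estimator $\tilde n$, define
$$\mathcal R_N(\tilde n;c,r):=\sup_{\Theta_N(c)}\mathbb P\big(|\tilde n-n|>r\big),\qquad \mathcal R_N^*(c,r):=\inf_{\tilde n}\mathcal R_N(\tilde n;c,r).$$

The two energies are related as follows.

**Lemma 1.** *With $h_k:=\sum_{i=n+1}^{n+k}z_i'\,(Z(n)'Z(n))^{-1}z_i$, we have $\Delta_k/(1+h_k)\le\Gamma_k\le\Delta_k$.*

They are therefore equivalent for $k=o(N)$ under the next condition, which is needed only for statements about $\Delta_k$.

**Assumption D:** $\lim_{\epsilon\to0}\limsup_{N\to\infty}h_{\lfloor\epsilon N\rfloor}=0$.

For fixed $p$ and $n=\lceil\tau N\rceil$, $0<\tau<1$, Assumption D holds whenever $t^{-1}Z(t)'Z(t)$ has a positive definite limit. It also holds for polynomial trends, as one sees by using the powers of $i/N$ as regressors.

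**Remark 1.** The hypothesis of [3] concerns $\Delta_k$, but the proof uses it through Lemma 1 of that paper, which asserts a linear lower bound on $\Gamma_k$. Some condition on the design is needed for this step. If $p=1$, $z_i=1$ for $i\le n$, and $z_i=A$, $\delta_i=1$ for $i>n$, then $\Delta_k=k$, whereas $\Gamma_k\le n/A^2$ is arbitrarily small.

## 3 Detecting the change with a criterion based on pairwise comparisons

### 3.1 Definition of the criterion

Let $S(t):=\|Y(t)-H(t)Y(t)\|^2$, so that $S(p)=0$. With $q:=\lceil M/\sqrt{\log M}\rceil$, set
$$\hat\sigma^2:=\frac{S(p+q)}q,\qquad X_i:=\frac{S(p+i)-S(p+i-1)}{\hat\sigma^2}-1\quad(1\le i\le M).$$

Let $\mathbb D:=\{1,2,4,\dots\}$ and $g(m):=(\log m)^{1/3}$. Fix $\lambda\ge1$; the main theorem uses $\lambda=1$. Consider two candidates $0\le s<t\le M$ for $n-p$, and write $m=t-s$. For $l\in\mathbb D$ with $l\le m$, put $s_l:=l\lfloor s/l\rfloor$ and
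$$\widehat T_l(s,t):=\sum_{i=s_l+1}^{t}\frac{X_i}{\sqrt{i-s_l+16\lambda^2l}}-2\log\frac ml-2(\lambda-1)\log m.\tag{3.1}$$
We say that *$s$ beats $t$* if $\max_l\widehat T_l(s,t)>g(m)$, and that *$t$ beats $s$* otherwise.

**Definition of $\widehat{Cr}_\lambda$:** for $0\le t\le M$, and with $\max\emptyset=0$,
$$\widehat{Cr}_\lambda(t):=\max\{|s-t|:\ s\text{ beats }t\},\qquad \hat n_\lambda:=p+\operatorname*{arg\,min}_{0\le t\le M}\widehat{Cr}_\lambda(t).\tag{3.2}$$

Here $s$ may lie on either side of $t$, and we take the smallest minimizer. We write $\hat n:=\hat n_1$. This estimator requires no knowledge of $c$, $K$, $\theta$ or $\sigma$.

The weights and the constant $4$ can be motivated as follows. If $\Gamma_k=c\sigma^2\sqrt k$, the $k$-th variable $X_i$ after the break has mean close to $c/(2\sqrt k)$ and variance close to $2$. The first $m$ of these variables carry a Kullback information close to $(c^2/16)\log m$. Singling out one position among $m$ costs $\log m$, and the two quantities balance at $c=4$. The maximum over $l$ serves to make the criterion optimal in this balanced case.

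### 3.2 Consistency and optimality of the estimator

**Theorem 3.1.** *Let $K\ge3$ be fixed. The following hold for every sequence of designs allowed by Assumption A.*

*(i) If $c>4$, the error of $\hat n$ is uniformly bounded in probability:*
$$\sup_{N,\,p,\,Z}\ \mathcal R_N(\hat n;c,r)\underset{r\to\infty}{\longrightarrow}0 .$$

*(ii) If $c=4$, then for every $0<\gamma<1$,*
$$\lim\mathcal R_N\big(\hat n;4,M^{1-\gamma}\big)=\lim\mathcal R_N^*\big(4,M^{1-\gamma}\big)=\frac2\pi\arcsin\sqrt\gamma .$$

*(iii) If $0<c<4$, then $\mathcal R_N^*(c,r_N)\to1$ for every sequence $r_N=o(M)$.*

For fixed $p$, the break fraction $n/N$ can thus be estimated consistently, uniformly over $\Theta_N(c)$, if and only if $c\ge4$. A polynomial rate as in [3] is attainable if and only if $c>4$, and the rate $1/N$ is then attained. Since $\Delta_k\ge\Gamma_k$, the lower bounds also apply when Assumption C($c$) is imposed on $\Delta_k$.

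The next result gives the best concentration inequality above the threshold.

**Theorem 3.2.** *Let $c>4$, $\lambda=\frac c8+\frac2c$ and $\rho=\big(\frac c8-\frac2c\big)^2$. There are $C$ and $r_0$, depending only on $c$ and $K$, such that for $r_0\le r\le M/10$,*
$$r^{-\rho}\,e^{-C\sqrt{\log r}}\ \le\ \mathcal R_N^*(c,r)\ \le\ \mathcal R_N(\hat n_\lambda;c,r)\ \le\ r^{-\rho}\,e^{C(\log r)^{0.8}} .$$

In particular, exponential bounds like Corollary 1 of [3] cannot hold on this larger class. The minimax mean absolute error is bounded for $c>4+4\sqrt2$ and unbounded for $c<4+4\sqrt2$.

We now return to the framework of [3], with random perturbations.

**Corollary 1.** *Let $p$ and $\sigma$ be fixed and $n=\lceil\tau N\rceil$ with $0<\tau<1$. Suppose that Assumption A holds with $(\delta_i)$ random and independent of $(\varepsilon_i)$. Suppose also that, for some $c>4$ and some random variables $k_0=O_{\mathbb P}(1)$, one of the following holds:*

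*(a) $\Gamma_k\ge c\sigma^2\sqrt k$ for $k_0\le k\le N-n$;*

*(b) $\Delta_k\ge c\sigma^2\sqrt k$ for $k_0\le k\le N-n$, and Assumption D is satisfied.*

*Then $\hat n-n=O_{\mathbb P}(1)$. In particular, $\mathbb P(|\hat n/N-\tau|\ge N^{-\gamma})\to0$ for every $\gamma<1$.*

The linear lower bound on $\Gamma_k$ used in [3] implies (a) for every $c$.

### 3.3 Application to a linear homoscedastic zone between two breaks

Suppose now that $\delta_i=0$ for $n_1\le i\le n_2$ and that, as in [3], an index $n_0$ with $n_1<n_0<n_2$ is known. Let $\hat n^+$ be the estimator $\hat n$ computed on $(Y_{n_0+1},\dots,Y_N)$, and $\hat n^-$ the one computed on the reversed sample $(Y_{n_0},\dots,Y_1)$. Put $\hat n^{(1)}:=n_0+1-\hat n^-$ and $\hat n^{(2)}:=n_0+\hat n^+$.

**Corollary 2.** *Suppose that the two samples, with break indices $n_2-n_0$ and $n_0+1-n_1$, satisfy Assumptions A, B and C($c$) for fixed $K\ge3$ and $c>4$. Then*
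$$|\hat n^{(1)}-n_1|+|\hat n^{(2)}-n_2|=O_{\mathbb P}(1).$$

## 4 Examples

Under Assumption D, Corollary 1 gives a bounded error in the following cases. The energy grows sublinearly in each of them.

1. **Fading change of trend.** Let $|\delta_{n+k}|=A\sigma k^{-\omega}$ with $A>0$ and arbitrary signs. The corollary applies if $0<\omega<1/4$, or if $\omega=1/4$ and $A>\sqrt2$.
2. **Fading change of volatility.** Let the $\delta_{n+k}$ be independent $\mathcal N(0,A\sigma^2k^{-1/2})$ variables. Kolmogorov's strong law gives $\Delta_k/\sqrt k\to2A\sigma^2$ almost surely, so $A>2$ suffices.
3. **Increasingly rare anomalies.** Let $|\delta_{n+k}|=A\sigma$ when $k$ is a perfect square, and $\delta_{n+k}=0$ otherwise. Again $A>2$ suffices.

The criterion of [3] cannot reach this range. It equals
$$\Big(1+\frac{N^\alpha}{(t-p)^\beta}\Big)\frac{S(t)}{t-p},\qquad 0<\beta-\alpha<\frac12 .$$
If $p$ is fixed and $\Gamma_{N-n}=O(\sqrt N)$, then (5.1) below and Kolmogorov's inequality give $\max_t|S(t)-(t-p)\sigma^2|=O_{\mathbb P}(\sqrt N)$. For $\epsilon N\le t\le(1-\epsilon)N$, the weight exceeds its value at $N$ by at least a constant times $N^{\alpha-\beta}$, which dominates $N^{-1/2}$. The minimizer therefore avoids this interval with probability tending to one, and it is inconsistent however large $c$ is.

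Our criterion was designed for its asymptotic properties. We have not studied its calibration for small samples.

## 5 Proofs

Write $\nu=n-p$ and $\hat\nu=\hat n_\lambda-p$. The radius $r$ may be taken to be an integer. The constants $C$, and those implicit in $O(\cdot)$ and in "large enough", depend only on $c$, $K$ and $\lambda$.

### 5.1 Reduction to a sequence model

Let $F_t\subset\mathbb R^N$ be the space of vectors that vanish after coordinate $t$ and are orthogonal to the columns of $Z(N)$. For $t\ge p$ these spaces are nested and $\dim F_t=t-p$. Choose orthonormal vectors $e_1,\dots,e_M$ such that $e_1,\dots,e_{t-p}$ span $F_t$. The variables $W_i:=\langle e_i,Y(N)\rangle/\sigma$ are the standardized recursive residuals, and
$$S(p+t)=\sigma^2\sum_{i\le t}W_i^2,\qquad W_i=d_i+\zeta_i,\qquad d_1=\dots=d_\nu=0,\qquad\sum_{j=1}^kd_{\nu+j}^2=\frac{\Gamma_k}{\sigma^2}.\tag{5.1}$$
Here $d_i=\langle e_i,D(N)\rangle/\sigma$, and the $\zeta_i$ are independent standard Gaussian variables, which we extend to an infinite independent sequence.

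Conversely, let $d\in\mathbb R^M$ vanish up to index $\nu$. Take $\sigma=1$ and the mean vector $\sum_id_ie_i$. This vector is orthogonal to $F_n$, so its first $n$ coordinates equal $Z(n)\theta$ for some $\theta$. It thus defines a model (2.1) for which (5.1) holds. In this model $Y(N)=\sum_iW_ie_i+H(N)\varepsilon$, and the last term is independent of $W$ with a law free of $d$. For lower bounds, it therefore suffices to consider randomized estimators based on $W$.

The criterion is scale invariant, so we take $\sigma=1$ from now on. Put $\xi_i:=W_i^2-1$ and
$$v_k=v_k(c):=c\big(\sqrt k-\sqrt{k-1}\big)\quad(k\ge1),\qquad v_k:=0\quad(k\le0).$$
Then $c/(2\sqrt k)\le v_k\le c/\sqrt k$ and $v_k=c/(2\sqrt k)+O(k^{-3/2})$ for $k\ge1$. The chi-square Laplace transforms give
$$\log\mathbb E\,e^{u(\zeta_i^2-1)}=-u-\tfrac12\log(1-2u)\le u^2+3|u|^3\le2u^2\qquad(|u|\le\tfrac14),\tag{5.2}$$
$$\log\mathbb E\,e^{-u\xi_i}=u-\tfrac12\log(1+2u)-\frac{ud_i^2}{1+2u}\le u^2-(u-2u^2)d_i^2\qquad(u\ge0).\tag{5.3}$$

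We use two classical facts.

**(V)** *Ville's inequality.* If the $V_k$ are independent and $\log\mathbb Ee^{V_k}\le\psi_k$, then with probability at least $1-e^{-x}$ we have $\sum_{k\le m}(V_k-\psi_k)\le x$ for all $m$.

**(I)** *Invariance principle.* Let $B_m=\sum_{k\le m}\chi_k$, where the $\chi_k$ are independent with
$$\mathbb E\chi_k=O(k^{-3/2}),\qquad\operatorname{Var}\chi_k=2/k+O(k^{-3/2}),\qquad\mathbb E\chi_k^4=O(k^{-2}).$$
Lyapunov's condition holds, so Prokhorov's invariance principle [12] shows that $(B_{\lfloor M^u\rfloor}/\sqrt{2\log M})_{0\le u\le1}$ converges in law to a Brownian motion $\mathbb B$. Hence, for $r=\lfloor M^{1-\gamma}\rfloor$,
$$\frac{\min_{r<m\le M}B_m-\min_{l\le r}B_l}{\sqrt{2\log M}}\ \overset{\mathcal L}{\longrightarrow}\ \Xi_\gamma:=\min_{[1-\gamma,1]}\mathbb B-\min_{[0,1-\gamma]}\mathbb B .$$
Since $\mathbb B$ is continuous, the limit is unchanged if either minimum is restricted to $\mathbb D$, or if the endpoints $r$ and $M$ are changed by bounded factors. By Lévy's arcsine law for the time of the minimum [11, Chapter 5], $\mathbb P(\Xi_\gamma<0)=\frac2\pi\arcsin\sqrt\gamma$ and $\mathbb P(\Xi_\gamma=0)=0$.

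### 5.2 Upper bounds

If $\hat\nu\ne\nu$, one of these two points beats the other. Therefore $|\hat\nu-\nu|\le\max\{\widehat{Cr}_\lambda(\hat\nu),\widehat{Cr}_\lambda(\nu)\}=\widehat{Cr}_\lambda(\nu)$, and
$$\{|\hat\nu-\nu|>r\}\subset E_r^-\cup E_r^+,\qquad E_r^\pm:=\{\nu\pm m\text{ beats }\nu\text{ for some }m>r\}.\tag{5.4}$$
The left side is empty if $M\le r$. As $r$ will be large, we may assume that $M>r$ and $q\le\nu$.

Let $T_l$ be the statistic (3.1) with $\xi_i$ in place of $X_i$, and let $T=\max_lT_l$.

**Lemma 2.** *For $\kappa\in\{0.3,\,0.8\}$, let $\Omega_\kappa:=\{|\hat\sigma^2-1|\le(\log M)^\kappa/\sqrt M\}$. Then*
$$\mathbb P(\Omega_\kappa^c)\le2\exp\big(-\tfrac18(\log M)^{2\kappa-1/2}\big).$$
*There is a constant $C_0$ such that, on $\Omega_\kappa$ and for all $s<t$ with $m=t-s\ge5$:*

- *$s$ beats $t$ if $T(s,t)>g(m)+C_0(\log m)^\kappa$;*
- *$t$ beats $s$ if $T(s,t)\le g(m)-C_0(\log m)^\kappa$.*

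*Proof.* We have $\hat\sigma^2=q^{-1}\sum_{i\le q}\zeta_i^2$. By (5.2), $\mathbb P(|\hat\sigma^2-1|>u)\le2e^{-qu^2/8}$ for $0<u\le1$, which gives the first claim.

Let $w_i$ be the weights in (3.1), and let $y=2\log(m/l)+2(\lambda-1)\log m+g(m)$. Since $X_i=(\xi_i+1)/\hat\sigma^2-1$,
$$\widehat T_l(s,t)>g(m)\iff T_l(s,t)>g(m)+(\hat\sigma^2-1)\Big(y+\sum_iw_i\Big).$$
There are at most $2m$ weights, so $0\le y+\sum_iw_i\le C_0\sqrt m$. Finally, $(\log x)^\kappa/\sqrt x$ decreases for $x\ge5$, so $|\hat\sigma^2-1|\sqrt m\le(\log m)^\kappa$ on $\Omega_\kappa$. $\square$

**Lemma 3.** *For every integer $J\ge0$ and every real $x$,*
$$\mathbb P\big(T(\nu-m,\nu)>x\text{ for some }m\le\nu\text{ with }2^J\le m<2^{J+1}\big)\le C(J+1)\,2^{-(\lambda^2-1)J}e^{-\lambda x}.$$

*Proof.* Fix one of the $J+1$ possible values of $l$, and put $L=\log(2^J/l)$. As $m$ varies, the starting point $(\nu-m)_l$ takes at most $2e^L$ values. For each of them, the sum $\sum_iw_i\xi_i$ in $T_l$ does not otherwise depend on $m$. It has at most $3\cdot2^J$ terms, all with $d_i=0$, and
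$$\lambda w_i\le\tfrac14,\qquad\sum_iw_i^2\le L+1,\qquad\sum_iw_i^3\le3 .$$
The inequality $T_l>x$ forces this sum to exceed $2L+2(\lambda-1)J\log2+x$. By (5.2), Chernoff's bound with parameter $\lambda$, and a union bound over the starting points, this value of $l$ contributes at most
$$C\exp\big((\lambda-1)^2L-2\lambda(\lambda-1)J\log2-\lambda x\big).$$
We conclude with $L\le J\log2$. $\square$

To the right of the break, for a given $l\in\mathbb D$, we index the weights as
$$w_k:=(k+\nu-\nu_l+16\lambda^2l)^{-1/2},\qquad k>\nu_l-\nu,$$
so that $w_k$ multiplies $\xi_{\nu+k}$ in $T_l(\nu,\nu+m)$.

**Lemma 4.** *For $0<\mu\le\lambda$ and $l\le m\le M-\nu$,*
$$\sum_{k=1}^m(w_k-2\mu w_k^2)\,d_{\nu+k}^2\ge\frac c2\log\frac ml-C.\tag{5.5}$$
*If moreover $\lambda+\mu\le c/4$, then with probability at least $1-e^{-x}$,*
$$T_1(\nu,\nu+m)\ge\mu\log m-C-x/\mu\qquad\text{for all }1\le m\le M-\nu.\tag{5.6}$$

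*Proof.* Let $K'=\lfloor M/K\rfloor$. By (5.1), $\Gamma_k$ is nondecreasing. Assumption C($c$) therefore gives $\Gamma_k\ge c\sqrt{k\wedge K'}-c\sqrt K$ for all $k\le M-\nu$.

The numbers $u_k=w_k-2\mu w_k^2$ are positive and nonincreasing, because $w_k\le1/(4\mu)$. Summation by parts and the inequality $v_k\ge cw_k/2$ yield
$$\sum_{k=1}^mu_kd_{\nu+k}^2\ge\sum_{k=1}^{m\wedge K'}u_kv_k-c\sqrt K\,u_1\ge\frac c2\sum_{k=1}^{m\wedge K'}w_k^2-C\ge\frac c2\log\frac{(m\wedge K')+1}{(16\lambda^2+1)l}-C.$$
Since $(m\wedge K')+1\ge m/K$, this proves (5.5).

Now take $l=1$, and apply (V) to $V_k=-\mu w_k\xi_{\nu+k}$ using (5.3). With probability at least $1-e^{-x}$, for all $m$,
$$\sum_{k=1}^mw_k\xi_{\nu+k}\ge\sum_{k=1}^mu_kd_{\nu+k}^2-\mu\sum_{k=1}^mw_k^2-\frac x\mu\ge\Big(\frac c2-\mu\Big)\log m-C-\frac x\mu .$$
Subtracting $2\lambda\log m$ gives (5.6). $\square$

*Proof of Theorem 3.1 (i).* Here $\lambda=1$. For $r$ large enough, $C_0(\log m)^{0.3}\le g(m)/2$ for all $m>r$. Lemmas 2 and 3 give
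$$\mathbb P\big(\Omega_{0.3}^c\cup E_r^-\big)\le2e^{-(\log r)^{0.1}/8}+C\sum_{J\ge\lfloor\log_2r\rfloor}(J+1)\,e^{-g(2^J)/2}\underset{r\to\infty}{\longrightarrow}0.\tag{5.7}$$
This bound does not use $c>4$.

Next, apply (5.6) with $\mu=\min(1,c/4-1)$ and $x=\frac12\mu^2\log r$. For large $r$, with probability at least $1-r^{-\mu^2/2}$,
$$T_1(\nu,\nu+m)\ge\tfrac\mu2\log m-C>2g(m)\qquad\text{for all }m>r.$$
On $\Omega_{0.3}$ this excludes $E_r^+$, and (5.4) finishes the proof. $\square$

*Proof of the upper bound in Theorem 3.1 (ii).* Let $\lambda=1$, $c=4$ and $r=\lfloor M^{1-\gamma}\rfloor$. By (5.4) and (5.7), it remains to bound $\mathbb P(\Omega_{0.3}\cap E_r^+)$. Put
$$\eta_k=\zeta_{\nu+k}^2-1,\qquad B_m=\sum_{k=1}^m\frac{\eta_k}{\sqrt k}.$$
For $l\in\mathbb D$, set $a_k=w_k$ if $k\le l$ and $a_k=w_k-k^{-1/2}$ if $k>l$. For $l\le m\le M-\nu$,
$$T_l(\nu,\nu+m)=B_m-B_l+\sum_{\nu_l-\nu<k\le m}a_k\eta_k+\Big[\sum_{k=1}^mw_k\big(d_{\nu+k}^2+2d_{\nu+k}\zeta_{\nu+k}\big)-2\log\frac ml\Big].$$

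There are at most $2l$ indices $k\le l$, and each has $a_k^2\le1/(16l)$. For $k>l$ we have $|a_k|\le9lk^{-3/2}$. Hence $\sum_ka_k^2\le C$, and also $|a_k|\le1$. By (5.2) and (V) with $V_k=-a_k\eta_k/4$, the sum $\sum a_k\eta_k$ is at least $-C-4x$ for all $m$, with probability at least $1-e^{-x}$.

By (V) with $V_k=-2w_kd_{\nu+k}\zeta_{\nu+k}$, followed by (5.5) with $\mu=1$, the bracket is at least $-C-x$ for all $m$, with probability at least $1-e^{-x}$.

Take $x=g(M)$ and a union bound over the $O(\log M)$ values of $l$. With probability tending to one, uniformly over $\Theta_N(4)$,
$$T_l(\nu,\nu+m)\ge B_m-B_l-6g(M)\qquad\text{for all }l\in\mathbb D\text{ and }l\le m\le M-\nu .$$
On the intersection of this event with $\Omega_{0.3}$, Lemma 2 shows that $E_r^+$ implies
$$\min_{r<m\le M}B_m-\min_{l\in\mathbb D,\ l\le r}B_l\le8g(M).$$
The law of $(B_m)$ does not depend on the parameters, and $g(M)=o(\sqrt{\log M})$. By (I), the probability of the last inequality tends to $\frac2\pi\arcsin\sqrt\gamma$. $\square$

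*Proof of the upper bound in Theorem 3.2.* Put $\mu=c/8-2/c$. Then $0<\mu<\lambda$, $\lambda+\mu=c/4$ and $\rho=\mu^2=\lambda^2-1$. For large $r$, Lemma 2 gives $\mathbb P(\Omega_{0.8}^c)\le2e^{-(\log r)^{1.1}/8}\le r^{-\rho}$. By Lemmas 2 and 3,
$$\mathbb P(\Omega_{0.8}\cap E_r^-)\le C\sum_{J\ge\lfloor\log_2r\rfloor}(J+1)\,2^{-\rho J}e^{CJ^{0.8}}\le r^{-\rho}e^{C(\log r)^{0.8}}.$$
Apply (5.6) with $x=\rho\log r-C_1(\log r)^{0.8}$. Outside an event of probability at most $r^{-\rho}e^{C_1(\log r)^{0.8}}$,
$$T_1(\nu,\nu+m)\ge\mu\log\frac mr+\frac{C_1}\mu(\log r)^{0.8}-C\qquad(m>r).$$
We have $(\log m)^{0.8}\le(\log r)^{0.8}+(\log(m/r))^{0.8}$. So, if the constant $C_1$ is large enough, the right side exceeds $g(m)+C_0(\log m)^{0.8}$ for all $m>r$. This excludes $E_r^+$ on $\Omega_{0.8}$, and (5.4) gives the result. $\square$

### 5.3 Lower bounds

For $0\le v\le c$, let $G_v=\frac12\mathcal N(\sqrt v,1)+\frac12\mathcal N(-\sqrt v,1)$. Its density with respect to $G_0$ is $f_v(y)=e^{-v/2}\cosh(\sqrt v\,y)$. For $v,v',v''\in[0,c]$,
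$$\int f_vf_{v'}\,dG_0=\cosh\sqrt{vv'}\le e^{vv'/2},\qquad\int\frac{f_vf_{v'}}{f_{v''}}\,dG_0\le1+C|v-v''|\,|v'-v''|.\tag{5.8}$$
For the second bound, write the integral as $1+\int(f_v-f_{v''})(f_{v'}-f_{v''})f_{v''}^{-1}\,dG_0$, and use $f_{v''}\ge e^{-c/2}$ and $|\partial_vf_v(y)|\le(1+y^2)\cosh(\sqrt c\,y)$.

The expansion $\log\cosh x=x^2/2-x^4/12+O(x^6)$ holds on the whole real line. Hence
$$\log f_v(y)=\frac v2(y^2-1)-\frac{v^2}{12}y^4+O(v^3y^6).$$
Under $G_{v'}$, this variable has mean $vv'/2-v^2/4$ and variance $v^2/2$, both up to $O((v+v')^3)$, and its fourth moment is $O(v^4)$. So for $a,a'\in(0,c]$, the variable $\log f_{v_k(a)}$ has, under $G_{v_k(a')}$,
$$\text{mean }\ \frac{2aa'-a^2}{16k}+O(k^{-3/2}),\qquad\text{variance }\ \frac{a^2}{8k}+O(k^{-3/2}),\qquad\text{fourth moment }\ O(k^{-2}).\tag{5.9}$$

Let $\mathcal I$ be the set of integers in $[M/3,2M/3]$. For $s\in\mathcal I$, consider the law $Q_s:=\bigotimes_{i=1}^MG_{v_{i-s}}$ for $W$. It is a mixture, over the signs of the $d_i$, of models in $\Theta_N(c)$ with $\nu=s$ and $\Gamma_k=c\sqrt k$. The maximal risk of an estimator $\tilde\nu$ is therefore at least $Q_s(|\tilde\nu-s|>r)$. Define
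$$\Lambda_s(m):=\sum_{k=1}^m\log f_{v_k}(W_{s+k})-\log(m+1),\qquad0\le m\le M/3 .$$
The law of this process under $Q_s$ does not depend on $s$.

**Lemma 5.** *Let $U\ge1$ be an integer with $2r\le U\le M/3$, and let $\mathcal B\subset\mathcal I$ consist of $U$ consecutive integers. Given real numbers $x_0,\dots,x_{2r}$, put*
$$A_{s,U}:=\{\Lambda_s(U)\le\Lambda_s(l)-x_l\text{ for all integers }0\le l\le2r\}.$$
*Then every randomized estimator $\tilde\nu$ satisfies*
$$\frac1U\sum_{s\in\mathcal B}Q_s\big(A_{s,U}\cap\{|\tilde\nu-s|\le r\}\big)\le C\Big(\sum_{l=0}^{2r}\frac{e^{-x_l}}{l+1}\Big)^{1/2}.$$

*Proof.* Let $b=\max\mathcal B$. Let $Q^*$ be the product law whose $i$-th factor is $G_0$ for $i\le b+U$ and $G_{v_{i-b}}$ for $i>b+U$. Put $L_s=dQ_s/dQ^*$. The left side of the claim equals
$$\mathbb E^*\Big[\frac1U\sum_{s\in\mathcal B}L_s\mathbf 1_{A_{s,U}}\mathbf 1_{|\tilde\nu-s|\le r}\Big].$$
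Two points within $r$ of $\tilde\nu$ are within $2r$ of each other. By the Cauchy–Schwarz inequality, the square of this expectation is thus at most
$$\frac2{U^2}\sum_{\substack{s,t\in\mathcal B\\0\le t-s\le2r}}\mathbb E^*\big[L_sL_t\mathbf 1_{A_{s,U}}\big].\tag{5.10}$$

Fix such a pair and let $l=t-s$. On $A_{s,U}$, the product of the factors of $L_s$ with $t<i\le s+U$ is
$$\frac{U+1}{l+1}\,e^{\Lambda_s(U)-\Lambda_s(l)}\le\frac{U+1}{l+1}\,e^{-x_l}.$$
Replace these factors by this bound and drop the indicator. The remaining expectation factorizes over three groups of coordinates.

i. For $i\le s+U$, at most one nontrivial likelihood ratio remains. Each such coordinate contributes $1$.

ii. For $s+U<i\le b+U$, we have $v_{i-s}\le c/\sqrt U$ and $\sum_iv_{i-t}\le c\sqrt{2U}$. By the first part of (5.8), these coordinates together contribute at most $e^{c^2}$.

iii. For $k=i-b>U$, both $|v_{i-s}-v_k|$ and $|v_{i-t}-v_k|$ are at most $CUk^{-3/2}$. By the second part of (5.8), these coordinates together contribute at most $\exp(CU^2\sum_{k>U}k^{-3})\le e^C$.

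Each term of the sum in (5.10) is therefore at most $CUe^{-x_l}/(l+1)$, and each value of $l$ arises from at most $U$ pairs. $\square$

*Proof of Theorem 3.1 (iii).* Let $r=r_N$, $U=\lfloor M/3\rfloor$ and $\epsilon=\frac12(1-c^2/16)>0$. Put $y_l=\log\frac{U+1}{l+1}$ and $x_l=\epsilon y_l$. For $l\le2r$ we have $y_l\ge y:=y_{2r}$, and $y\to\infty$.

By (5.9), under $Q_s$ the difference $\Lambda_s(U)-\Lambda_s(l)$ has mean $-2\epsilon y_l+O(1)$ and variance $O(y_l)$. For large $M$, the event $A_{s,U}$ can thus fail only if one of these differences exceeds its mean by $\epsilon y_l/2$. Apply Kolmogorov's inequality to the sums taken backwards from $U$, on each range $2^jy\le y_l<2^{j+1}y$. This gives
$$Q_s(A_{s,U}^c)\le\sum_{j\ge0}\frac{C\,2^{j+1}y}{(\epsilon2^{j-1}y)^2}\le\frac Cy .$$
Moreover,
$$\sum_{l=0}^{2r}\frac{e^{-x_l}}{l+1}=(U+1)^{-\epsilon}\sum_{l=0}^{2r}(l+1)^{\epsilon-1}\le Ce^{-\epsilon y}.$$
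Lemma 5, applied to one block in $\mathcal I$, now gives $\mathcal R_N^*(c,r)\ge1-C/y-Ce^{-\epsilon y/2}$, which tends to one. $\square$

*Proof of the lower bound in Theorem 3.1 (ii).* Let $c=4$, $r=\lfloor M^{1-\gamma}\rfloor$, and $x_l=g(M)$ for all $l$. Let $U_0$ be the largest element of $\mathbb D$ not exceeding $M/3$, and let $\mathcal I_0\subset\mathcal I$ consist of $U_0$ consecutive integers.

For each $U\in\mathbb D\cap[2r,U_0]$, split $\mathcal I_0$ into blocks of length $U$ and average the bound of Lemma 5 over these blocks. Then sum over $U$. With $A_s:=\bigcup_UA_{s,U}$, we obtain, uniformly in $\tilde\nu$,
$$\frac1{U_0}\sum_{s\in\mathcal I_0}Q_s\big(A_s\cap\{|\tilde\nu-s|\le r\}\big)\le C(\log M)^{3/2}e^{-g(M)/2}\longrightarrow0 .$$
Since $Q_s(A_s)$ does not depend on $s$, it follows that $\mathcal R_N^*(4,r)\ge Q_s(A_s)-o(1)$. Now
$$A_s=\Big\{\min_{U\in\mathbb D\cap[2r,U_0]}\Lambda_s(U)-\min_{0\le l\le2r}\Lambda_s(l)\le-g(M)\Big\}.$$
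By (5.9) with $a=a'=4$, the increments $\log f_{v_k}(W_{s+k})-\log(1+1/k)$ of $\Lambda_s$ satisfy the hypotheses of (I) under $Q_s$. Hence $Q_s(A_s)\to\frac2\pi\arcsin\sqrt\gamma$. $\square$

*Proof of the lower bound in Theorem 3.2.* Let $b=\lfloor2M/3\rfloor$ and $c'=4\lambda$, so that $4<c'<c$. For large $r\le M/10$, the integers $s$ with $b-3r<s<b-2r$ belong to $\mathcal I$. For these $s$ and for $a\in\{c,c'\}$, define
$$P_s^a:=\bigotimes_{i\le b}G_{v_{i-s}(a)}\otimes\bigotimes_{i>b}G_c,\qquad P_b:=\bigotimes_{i\le b}G_0\otimes\bigotimes_{i>b}G_c .$$
Since $v_k(a)\le c$, the law $P_s^a$ is a mixture of models in $\Theta_N(a)$ with $\nu=s$. Likewise, $P_b$ is a mixture of models in $\Theta_N(c)$ with $\nu=b$.

By Theorem 3.1 (i), there is a constant $R$ such that $P_s^{c'}(|\hat n-p-s|\le R)\ge3/4$. Among the above values of $s$, choose a set $\mathcal S$ with gaps larger than $2R$ and with $r/C\le|\mathcal S|\le r$.

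By (5.9), under $P_s^{c'}$ the variables $\log(dP_s^{c'}/dP_b)$ and $\log(dP_s^{c'}/dP_s^c)$ have variance $O(\log r)$. Up to $O(1)$, their means are respectively
$$\frac{c'^2}{16}\log r=(1+\rho)\log r\qquad\text{and}\qquad\frac{(c-c')^2}{16}\log r=\rho\log r .$$
Let $\mathcal A_s$ be the event that $|\hat n-p-s|\le R$ and
$$\frac{dP_b}{dP_s^{c'}}\ge r^{-1-\rho}e^{-C_2\sqrt{\log r}},\qquad\frac{dP_s^c}{dP_s^{c'}}\ge r^{-\rho}e^{-C_2\sqrt{\log r}}.$$
For a large enough constant $C_2$, Chebyshev's inequality gives $P_s^{c'}(\mathcal A_s)\ge1/2$. The events $\mathcal A_s$, $s\in\mathcal S$, are disjoint.

Let $\tilde n=p+\tilde\nu$ be any estimator, and let $E=\{|\tilde\nu-b|>r\}$. On $E^c$ we have $|\tilde\nu-s|>r$ for every $s\in\mathcal S$. Consequently,
$$\begin{aligned}2\,\mathcal R_N(\tilde n;c,r)&\ge P_b(E)+\frac1r\sum_{s\in\mathcal S}P_s^c(E^c)\\&\ge r^{-1-\rho}e^{-C_2\sqrt{\log r}}\sum_{s\in\mathcal S}\Big(P_s^{c'}(\mathcal A_s\cap E)+P_s^{c'}(\mathcal A_s\cap E^c)\Big)\\&\ge\frac1{2C}\,r^{-\rho}e^{-C_2\sqrt{\log r}}.\qquad\square\end{aligned}$$

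### 5.4 Remaining proofs

*Proof of Lemma 1.* By definition,
$$\Gamma_k=\min_{u\in\mathbb R^p}\Big\{\|Z(n)u\|^2+\sum_{i=n+1}^{n+k}(\delta_i-z_i'u)^2\Big\}.$$
The choice $u=0$ gives $\Gamma_k\le\Delta_k$. For every $u$, the Cauchy–Schwarz inequality gives $\sum_{i=n+1}^{n+k}(z_i'u)^2\le h_k\|Z(n)u\|^2$. At the minimizer, therefore,
$$\sqrt{\Delta_k}\le\Big(\sum_{i=n+1}^{n+k}(\delta_i-z_i'u)^2\Big)^{1/2}+\sqrt{h_k}\,\|Z(n)u\|\le\sqrt{(1+h_k)\Gamma_k}.\qquad\square$$

*Proof of Corollary 1.* Fix $c_1\in(4,c)$ and $\epsilon>0$. Choose $K$ so large that, for all large $N$, Assumption B holds and $\mathbb P(k_0>K)\le\epsilon$. In case (b), require also $1+h_{\lfloor M/K\rfloor}\le c/c_1$, which is possible by Assumption D.

Then $(\delta_i)$ satisfies C($c_1$) with probability at least $1-\epsilon$, directly in case (a) and by Lemma 1 in case (b). Conditioning on $(\delta_i)$ gives
$$\mathbb P(|\hat n-n|>r)\le\epsilon+\mathcal R_N(\hat n;c_1,r).$$
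The estimator does not depend on $K$, so Theorem 3.1 (i) concludes the proof. $\square$

*Proof of Corollary 2.* Apply Theorem 3.1 (i) to each of the two samples. $\square$
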